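# Source–Channel Separation With Increased Partial Side Information Can Fail by an Unbounded Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a memoryless source be sent over an independent, memoryless, state-dependent channel, all alphabets being finite. A helper observes the side information at one end, about both the source and the channel, and has a rate-limited link to the other end. Shirazi, Basher and Permuter studied the source coding half and the channel coding half of this system. We compare the best concatenation of the two halves with the best joint code, in source symbols per channel use.

When the link leads to the decoder, both halves have single-letter solutions, yet no constant bounds the loss of separation. For every $\epsilon\in(0,1)$ we construct a system, with alphabets depending on $\epsilon$, in which a one-letter code has zero distortion. In the same system separation carries at most $\epsilon$ symbols per channel use, even with $1/\epsilon$ times the link rate and with failure allowed on a fraction $1-\epsilon$ of the symbols. We prove a square-root upper bound on the loss factor, which the construction meets up to an additive constant. For almost every channel with nontrivial alphabets and no decoder side information, separation is strictly suboptimal for some source, distortion measure and link rate. It remains optimal for lossless reconstruction of any function of the source.

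When the link leads to the encoder, the worst-case loss factor is exactly two.

**Index Terms:** Duality, Gelfand–Pinsker channel coding, helper, joint source–channel coding, partial side information, separation theorem, Wyner–Ziv source coding.

## I. Introduction

This paper asks whether source codes and channel codes with increased partial side information can be designed separately. Shirazi, Basher and Permuter [1] studied point-to-point models in which each user has its own side information and one of them also receives a rate-limited description of the other's. They derived capacities and rate-distortion functions for these models. In Shannon's theory, comparing these two quantities decides whether a source can be sent over a channel [2]. We show that here the comparison can be wrong by an arbitrarily large factor.

Following [1], ESI and DSI stand for the side information of the encoder and of the decoder. A user who receives the rate-limited description has *increased* side information.

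As an example, consider a sensor whose channel to a remote receiver is disturbed by a neighboring device. The neighbor knows its own interference and also observes part of what the sensor measures. It shares both with the sensor, and it has a noiseless link of limited rate to the receiver. The natural design divides this link in two. One part describes the interference and raises the capacity. The other describes the neighbor's observation and lowers the required source rate. The source is independent of the interference, and only the sensor uses the noisy channel. How much can this design lose?

### A. Coding with increased partial side information

The basic models are due to Gelfand and Pinsker [3] and to Wyner and Ziv [4]. Cover and Chiang [5] extended them to correlated side information at both ends.

With increased DSI, called Case 1 in [1], the capacity follows from Steinberg [6], and the rate-distortion function is given in [1]. With increased ESI, called Case 2, the rate-distortion function follows from Kaspi [7]. The Case 2 capacity is bounded in [1], and it has a single-letter formula when the encoder has no side information of its own [1], [8].

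### B. Source–channel separation

Merhav and Shamai [9] proved that separation is optimal for a Wyner–Ziv source and a Gelfand–Pinsker channel. This is our system without the link. Tian, Chen, Diggavi and Shamai [10] and Jalali and Effros [11] proved that separation is optimal for correlated sources over networks of orthogonal memoryless links. Our Case 1 also has orthogonal links, but the sender on one link observes the state of the other.

Separation is known to fail when several inputs interact in a multiple-access channel, as shown by Cover, El Gamal and Salehi [12] and by Nazer and Gastpar [13]. In our system the noisy channel has a single input. To our knowledge, the optimality of separation has not previously been settled for the models of [1].

### C. Ideas used in the proofs

Lapidoth and Wang [14] showed that a helper benefits from knowing the message, because it can then send the state component that the input selects; see also [15]. Our main example starts from this mechanism. The difficulty is that our encoder knows the state and may try to cancel it. We prevent this by letting the channel evaluate a polynomial at a random point. The corresponding entropy estimate is of the leftover-hash type [16].

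Matching a source to a channel is in the spirit of Gastpar, Rimoldi and Vetterli [17]. Short lists of permutations were used by Ahlswede and Dueck [18]. Our bound for difference distortion measures uses Zamir's additive-noise argument [19], which also appears in [10].

### D. Organization of the paper and main contributions

For increased DSI, we show that

1. the loss of separation is unbounded over finite-alphabet systems;
2. the loss obeys a square-root bound that is sharp up to an additive constant;
3. almost every channel with nontrivial alphabets and no DSI shows a strict loss for a suitable source, distortion measure and link rate;
4. there is no loss in lossless reconstruction.

For increased ESI, we show that the worst-case loss factor is two.

Section II defines the problem and Section III states the results. Section IV contains the constructions, and Section V lists open problems. The proofs are in Appendices A–D.

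## II. Problem Setting and Definitions

**Notations.** All alphabets are finite and logarithms are to base 2. We write $x^n=(x_1,\dots,x_n)$, and $\mathbb D(\cdot\|\cdot)$ is the K-L divergence. We use the Donsker–Varadhan inequality: for every positive function $\psi$,

$$\mathbb E_P\log\psi\le \mathbb D(P\|Q)+\log \mathbb E_Q\psi. \tag{1}$$

### A. Definitions and problem formulation: joint coding

**Definition 1.** A *source* is an i.i.d. sequence of triples $(X,S_1,S_2)$ with a distortion measure $d:\mathcal X\times\hat{\mathcal X}\to[0,\infty)$. A *channel* is an i.i.d. sequence of states $(A_1,A_2)$, independent of the source, with a memoryless law $W(y|z,a_1,a_2)$ from the input $Z$ to the output $Y$.

The ESI is $(S_1,A_1)$ and the DSI is $(S_2,A_2)$. Both are known noncausally.

**Definition 2.** An $(m,n,M)$ *code* consists of a helper $f_v$ with output $T\in\{1,\dots,M\}$, an encoder $f$ and a decoder $g$.

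*Case 1 (increased DSI):*

$$T=f_v(S_1^m,A_1^n),\qquad Z^n=f(X^m,S_1^m,A_1^n),\qquad \hat X^m=g(Y^n,S_2^m,A_2^n,T).$$

*Case 2 (increased ESI):*

$$T=f_v(S_2^m,A_2^n),\qquad Z^n=f(X^m,S_1^m,A_1^n,T),\qquad \hat X^m=g(Y^n,S_2^m,A_2^n).$$

The distortion of the code is $\frac1m\sum_i\mathbb E\,d(X_i,\hat X_i)$.

Throughout, $R'>0$ and $D\ge\mathbb E\min_{\hat x}d(X,\hat x)$.

**Definition 3.** A *throughput* $\kappa$ is *achievable* at $(D,R')$ if there is a sequence of codes with $m/n\to\kappa$, with $\limsup\frac1n\log M\le R'$, and with limit superior of the distortion at most $D$. The supremum of the achievable throughputs in Case $j$ is $\kappa_j^*(D,R')$.

### B. Definitions and problem formulation: separate coding

Let $C_j(\rho)$ be the operational capacity in Case $j$ when the link carries $\rho$ bits per channel use. Let $R_j(D,r)$ be the rate-distortion function when the link carries $r$ bits per source symbol.

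**Definition 4.** The *separation throughput* $\kappa_j^{\rm sep}(D,R')$ is the supremum of the $\kappa\geq0$ for which some $r,\rho\ge0$ satisfy

$$\kappa r+\rho\le R',\qquad \kappa R_j(D,r)\le C_j(\rho). \tag{2}$$

Concatenating a source code and a channel code gives $\kappa_j^{\rm sep}\le\kappa_j^*$.

We use the following formulas from [1, Theorems 1 and 2]; see also [6]–[8]. First,

$$C_1(\rho)=\max\; I(U;Y,A_2|V)-I(U;A_1|V), \tag{3}$$

over all $p(v,u,z|a_1)$ with $I(V;A_1)-I(V;Y,A_2)\le\rho$. Second,

$$R_j(D,r)=\min\; I(U;X,S_1|V,S_2), \tag{4}$$

over all $p(v|s_j)p(u|x,s_1,v)$ and functions $\hat x(u,v,s_2)$ with $\mathbb E\,d\le D$. The link constraint is $I(V;S_1|S_2)\le r$ for $j=1$, and $I(V;S_2|X,S_1)\le r$ for $j=2$. Third, if $A_1$ is constant, then

$$C_2(\rho)=\max\; I(Z;Y|A_2,V), \tag{5}$$

over all $p(v|a_2)p(z|v)$ with $I(V;A_2)\le\rho$.

The auxiliary alphabets can be bounded, so $R_j$ is lower semicontinuous and $C_1$ is upper semicontinuous. Each $C_j$ is nonnegative, nondecreasing and, by time sharing, concave. In particular, it is continuous at every $\rho>0$.

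*Remark (block auxiliaries).* A code for a product source or channel is also a code for the original one. Hence, auxiliaries admissible in (4) for $m$ source symbols, with link rate $mr$ and per-symbol distortion $D$, give an upper bound on $mR_j(D,r)$. Likewise, auxiliaries admissible in (3) for $n$ channel uses, with link rate $n\rho$, give a lower bound on $nC_1(\rho)$.

## III. Main Results

### A. Increased DSI

**Theorem 1 (The loss is unbounded).** For every $\epsilon\in(0,1)$ there are a source with a $\{0,1\}$-valued distortion measure and a channel, both without DSI, and a rate $R'$, such that

$$\kappa_1^*(0,R')\ge1\qquad\text{and}\qquad \kappa_1^{\rm sep}(1-\epsilon,\;R'/\epsilon)\le\epsilon .$$

Throughput one is achieved with $m=n=1$, by an encoder that ignores the channel state.

Appendix A contains the proof. The next theorem determines how quickly the loss can grow.

**Theorem 2 (A square-root bound).** Suppose that $C_1(R')>0$. Every throughput $\kappa$ achievable at $(D,R')$ in Case 1 satisfies

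$$\kappa\le\left(1+\sqrt{\frac{\kappa H(S_1|S_2)}{C_1(R')}}\right)\kappa_1^{\rm sep}(D,R'). \tag{6}$$

For every integer $k\ge2$ there are a system and an achievable $\kappa$ for which the factor in parentheses is less than $k+\frac32$, while $\kappa/\kappa_1^{\rm sep}>k-\frac12$.

Appendix B contains the proof. The large losses use large alphabets, but a strict loss already occurs for almost every binary channel with a binary state.

**Theorem 3 (Almost every channel).** Consider channels without DSI. Fix input, output and state alphabets, each of size at least two, and a strictly positive state distribution. For Lebesgue-almost every law $W$, there are a source without DSI, a distortion measure and a level $D$ such that

$$\kappa_1^{\rm sep}\big(D,H(A_1)\big)<1\le\kappa_1^*\big(D,H(A_1)\big).$$

Appendix C contains the proof.

Some distortion measures limit the loss. Let $\hat{\mathcal X}$ be a finite abelian group, and let

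$$d(x,\hat x)=\delta\big(\phi(x)-\hat x\big), \tag{7}$$

where $\phi:\mathcal X\to\hat{\mathcal X}$, $\delta\ge0$ and $\delta(0)=0$. Following [19], define

$$\Gamma(D)=\min_N\max_{N'}\big[H(N'-N)-H(N)\big].$$

Here $N$ and $N'$ are independent, $\mathbb E\,\delta(N)\le D$ and $\mathbb E\,\delta(N')\le D$.

**Theorem 4 (Lossless and difference distortion).** Under (7), for every throughput $\kappa$ achievable at $(D,R')$ in Case 1, some $r,\rho\ge0$ satisfy

$$\kappa r+\rho\le R',\qquad \kappa\big[R_1(D,r)-\Gamma(D)\big]\le C_1(\rho).$$

In particular, if $\delta$ vanishes only at zero, then $\kappa_1^*(0,R')=\kappa_1^{\rm sep}(0,R')$.

Appendix B contains the proof.

*Remark.* One could define separation more generously, by letting the channel code treat the source helper's index as a message known to both the helper and the encoder. Apply Theorem 4 to $X=(S_1,X')$, where $S_1$ and $X'$ are independent uniform bit strings. It shows that such a channel code can only achieve the rates obtained by splitting the link and moving part of that index onto the channel. A source encoder can already do the latter. Thus the more generous definition gives the same $\kappa_1^{\rm sep}$.

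### B. Increased ESI

**Theorem 5 (The worst-case loss is two).** For every source and channel,

$$\kappa_2^*(D,R')\le2\,\kappa_2^{\rm sep}(D,R').$$

The constant 2 cannot be reduced, even when $S_1$ and $A_1$ are constant and $D=0$.

Appendix D contains the proof.

*Remark (duality).* The transformation in [1] pairs channel Case 1 with source Case 2, and channel Case 2 with source Case 1. It therefore exchanges our two joint systems. Their worst-case losses are nevertheless infinity and two.

## IV. Examples

**Example 1 (Case 1, polynomial evaluation).** Fix $k\ge2$ and a prime power $q\equiv1\pmod k$, and put $L=\log q$. Split the nonzero elements of $\mathbb F_q$ into sets $\mathcal E_1,\dots,\mathcal E_k$ of equal size. Let $\mathcal S$ be the set of polynomials over $\mathbb F_q$ with degree at most $k$ and zero constant term. We identify $\mathcal S$ with $\mathbb F_q^k$ through the coefficients.

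*The source.* Let $J$ and $S$ be independent and uniform on $\{1,\dots,k\}$ and $\mathcal S$. Put $X=(J,S)$ and $S_1=S$. A reconstruction is a pair $(e,c)\in\mathbb F_q^2$. Its distortion is zero if $e\in\mathcal E_J$ and $c=S(e)$, and one otherwise.

*The channel.* The state $A_1=A$ is a function from $\mathcal S$ to $\mathbb F_q$, given by a uniformly random polynomial of total degree at most $k$ in $k$ variables. On input $(j,s)$, the channel draws $\xi$ uniformly from $\mathcal E_j$ and outputs

$$Y=\big(\xi,\;s(\xi)+A(s)\big). \tag{8}$$

There is no DSI.

*The joint code.* The encoder sends $Z=X$. The helper sends $T=A(S)$, which takes $L$ bits. The decoder subtracts $T$ from the second component of $Y$ and obtains zero distortion. Thus

$$\kappa_1^*(0,L)\ge1. \tag{9}$$

**Lemma 1.** For this source, $R_1(D,r)\ge(1-D)L-1-r/k$.

**Lemma 2.** For this channel, $C_1(\rho)\le\rho/k+5\log(2k)$ for all $\rho\ge0$, and $C_1(L)\ge(L-1)/(k+1)$.

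*Discussion.* The helper does not know $J$, so a bit on the link saves only about $1/k$ bits of source rate. In a channel code the helper does not know the input, so a bit on the link adds only about $1/k$ bits of capacity. The joint code uses each bit at full value, by evaluating one of the helper's observations at the other.

**Example 2 (Case 1, a source matched to a given channel).** Consider a channel without DSI and write $A=A_1$. For each state $a$, choose a capacity-achieving input $p^*(z|a)$ for $W(\cdot|\cdot,a)$. Put

$$P^*(a,z,y)=p(a)\,p^*(z|a)\,W(y|z,a).$$

Let $X=(S,X')$ have the distribution of $(A,Z)$ under $P^*$. Put $S_1=S$ and $\hat{\mathcal X}=\mathcal Y$.

**Lemma 3.** Let $S^n$ and $A^n$ each be i.i.d. with the same PMF $p$. There is a list of $2^{nH(p)+o(n)}$ permutations from which one can choose $\pi$, as a function of $(S^n,A^n)$, so that

$$\mathbb E\big|\{i:A_{\pi(i)}\ne S_i\}\big|=o(n).$$

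The helper sends the index of $\pi$. The encoder sets $Z_{\pi(i)}=X'_i$, and the decoder sets $\hat X_i=Y_{\pi(i)}$. At every matched position, $\hat X_i$ is drawn from $W(\cdot|X_i',S_i)$. Hence, for every distortion measure,

$$\kappa_1^*\big(\mathbb E_{P^*}d,\;H(A)\big)\ge1. \tag{10}$$

**Example 3 (Case 2, labeled curves).** Fix $k\ge4$ and an integer $L\ge2k$. Put

$$q=2^L,\qquad \ell=\lceil\sqrt L\,\rceil,\qquad t=kL+2.$$

A *curve* is the graph in $\mathbb F_q^2$ of a polynomial of degree less than $k$. A labeling $\lambda_b:b\to\{1,\dots,2^\ell\}$ of a curve $b$ is *balanced* if it uses every label equally often.

**Lemma 4.** There are balanced labelings of the curves with the following property. For every $\mathcal G\subseteq\mathbb F_q^2$, at most $q^2$ curves $b$ have both $|b\cap\mathcal G|\ge t$ and $\lambda_b$ constant on $b\cap\mathcal G$.

Fix such labelings, and let $S_1$ and $A_1$ be constant.

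*The channel.* The state $A_2$ is a uniform curve and the input is a point $z\in\mathbb F_q^2$. The output is $\lambda_{A_2}(z)$ if $z\in A_2$, and an erasure otherwise.

*The source.* The DSI $S_2$ is a uniform curve and $X$ is a uniform point on it. A reconstruction is a curve $b$ together with a label $y$. Its distortion is zero if $X\in b$ and $\lambda_b(X)=y$, and one otherwise.

*The joint code.* The helper uses Lemma 3 to align $A_2^n$ with $S_2^n$. The encoder sets $Z_{\pi(i)}=X_i$. The decoder outputs $(S_{2,i},Y_{\pi(i)})$, replacing erasures by any label. Every matched position has zero distortion, so

$$\kappa_2^*(0,kL)\ge1. \tag{11}$$

## V. Open Problems

We have compared $\kappa_j^*$ with $\kappa_j^{\rm sep}$, but we have not found a general formula for $\kappa_j^*$.

Theorem 4 bounds the additive rate loss under Hamming distortion. We do not know whether the multiplicative loss under Hamming distortion is bounded over all alphabets.

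Our results concern one link at a time. The joint problem with links in both directions, corresponding to the two-sided models of [1], is not treated here.

## Appendix A: Proof of Theorem 1

### A. Proof of Lemma 1

Let $(V,U)$ attain $R=R_1(D,r)$ in (4). The index $J$ is independent of $(S,V)$. Given $(S,V)$, draw $\hat X_1,\dots,\hat X_k$ independently, with $\hat X_j\sim p(\hat x|S,V,J=j)$. Then

$$
\begin{aligned}
r+kR&\ge I(S;V)+kI(S;\hat X|V,J)\\
&=I(S;V)+\sum_{j=1}^k I(S;\hat X_j|V)\\
&\overset{(a)}{\ge}I(S;V,\hat X_1,\dots,\hat X_k)\\
&\ge kL-H(S|\hat X_1,\dots,\hat X_k),
\end{aligned}
$$

where (a) follows from the conditional independence of the $\hat X_j$.

Call $j$ *correct* if $d((j,S),\hat X_j)=0$. Specifying the set of correct indices takes at most $k$ bits. The correct pairs give values of $S$ at distinct nonzero points, and these are independent linear conditions on $S$. If $i$ indices are incorrect, at most $q^i$ polynomials remain.

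The expected number of incorrect indices is at most $kD$. The last conditional entropy is therefore at most $k+kDL$, which proves the lemma. ∎

### B. Proof of Lemma 2

The values of $A$ at any $k+1$ distinct points of $\mathcal S$ are independent and uniform. Indeed, for each of these points there is a product of $k$ affine functions that vanishes at the other $k$ points but not at that one. Evaluation at the $k+1$ points is thus a surjective linear map.

**Achievability.** Use $j=1$ and the inputs $s(e)=Ue$, with $U$ uniform on $\mathbb F_q$ and independent of $A$. Let $V$ be the restriction of $A$ to these inputs. It is a univariate polynomial of degree at most $k$, so $H(V)\le(k+1)L$.

The objective in (3) equals $H(U\xi+V(U)\,|\,\xi,V)$. By pairwise independence, the conditional collision probability of $U\xi+V(U)$, averaged over $(\xi,V)$, is at most $2/q$. Jensen's inequality gives $C_1((k+1)L)\ge L-1$. Concavity now gives $C_1(L)\ge(L-1)/(k+1)$.

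**Converse.** Let $(V,U,Z)$ be admissible in (3), with $Z=(\tilde J,\tilde S)$. Define the polynomial $F=\tilde S+A(\tilde S)$. It has degree at most $k$, and $Y=(\xi,F(\xi))$. Put

$$G(\Theta)=I(\Theta;Y)-I(\Theta;A),\qquad \Lambda=kG(U,V)-(k-1)G(V).$$

The objective in (3) is $G(U,V)-G(V)$, and the constraint is $-G(V)\le\rho$. The objective is therefore at most $(\Lambda+\rho)/k$. It suffices to prove

$$\Lambda\le5k\log(2k). \tag{12}$$

*Step 1: Conditioning.* Appending $\tilde J$ to $\Theta$ changes $G(\Theta)$ by at most $\log k$. We replace $V$ by $(V,\tilde J)$, which changes $\Lambda$ by at most $(2k-1)\log k$. Given $V=v$, the point $\xi$ is now uniform on a fixed set $\mathcal E_j$ and independent of $(U,F,A)$. Define

$$
\begin{aligned}
h_0&=H(F(\xi)|\xi,V=v),& h_1&=H(F(\xi)|\xi,U,V=v),\\
\iota&=I(U;A|V=v),&\Delta&=\mathbb D(P_{A|V=v}\|P_A).
\end{aligned}
$$

We have $I(U;Y|V=v)=h_0-h_1$, and $I(V;A)$ is the average of $\Delta$. Also, $H(Y)\le\log(q(q-1))$ and $H(Y|V=v)=\log\frac{q-1}{k}+h_0$. So $I(V;Y)$ is at most the average of $\log k+L-h_0$. The original $\Lambda$ therefore satisfies

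$$\Lambda\le2k\log k+\max_v\Lambda_v,\qquad \Lambda_v=k(L-h_1-\iota)-(k-1)(L-h_0)-\Delta. \tag{13}$$

Fix $v$. In Steps 2 and 3, probabilities and expectations are conditional on $V=v$ unless marked otherwise. Put

$$\alpha(f)=q\,p(f),\qquad \beta(f|a)=p(f|a),\qquad \gamma(f|u)=q\,p(f|u).$$

We write $\alpha,\beta,\gamma$ for their values at $(F,A,U)$. These are positive almost surely.

*Step 2: Three entropy bounds.* Let $p_e$ be the PMF of $F(e)$, so that $p_e(f(e))\ge p(f)$. The entropy of $p_e$ is at most its cross entropy against the PMF $\frac12(p_e+1/q)$. Hence

$$L-h_0\ge\mathbb E\log(1+\alpha)-1. \tag{14}$$

Two distinct polynomials of degree at most $k$ agree at no more than $k$ points. Thus, for every $f$ and $u$,

$$\frac1{|\mathcal E_j|}\sum_{e\in\mathcal E_j}\Pr\{F(e)=f(e)\,|\,u\}\le p(f|u)+\frac{k^2}{q-1}\le\frac{\gamma(f|u)+2k^2}{q}.$$

Jensen's inequality gives

$$L-h_1\le\mathbb E\log(\gamma+2k^2). \tag{15}$$

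Finally, the function

$$\psi(u,a)=1+\sum_{f:\,p(f)>0}\frac{p(f|u)\,p(f|a)}{p(f)}$$

has mean 2 under the product of the marginals of $U$ and $A$. Apply (1) and keep only the term $f=F$ of the sum. This gives

$$\iota\ge\mathbb E\log\Big(1+\frac{\gamma\beta}{\alpha}\Big)-1. \tag{16}$$

*Step 3: Eliminating $U$ and $F$.* We have

$$\frac{\gamma+2k^2}{1+\gamma\beta/\alpha}\le\frac\alpha\beta+2k^2\le2k^2\Big(1+\frac\alpha\beta\Big).$$

By (15) and (16), $L-h_1-\iota\le\log(4k^2)+\mathbb E\log(1+\alpha/\beta)$. Together with (14), this gives

$$\Lambda_v\le k\log(8k^2)-1+k\,\mathbb E\log\frac{1+\alpha/\beta}{1+\alpha}+\mathbb E\log(1+\alpha)-\Delta. \tag{17}$$

Let $w(f)=\alpha(f)/(1+\alpha(f))$, so that $w(f)\le\min\{1,\alpha(f)\}$. Define

$$\Sigma_1(a)=\sum_{s\in\mathcal S}w\big(s+a(s)\big),\qquad \Sigma_2(a)=\sum_{s\in\mathcal S}\alpha\big(s+a(s)\big).$$

Given $A=a$, the polynomial $F$ is one of the polynomials $s+a(s)$. Hence $\alpha\le\Sigma_2(a)$ and $\mathbb E[w(F)/\beta\,|\,A=a]\le\Sigma_1(a)$.

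The fraction in (17) is at most $1+w(F)/\beta$. By Jensen's inequality given $A$, the two expectation terms in (17) sum to at most $\mathbb E\log[(1+\Sigma_1(A))^k(1+\Sigma_2(A))]$. Applying (1) once more,

$$\Lambda_v\le k\log(8k^2)-1+\log\mathbb E_{P_A}\big[(1+\Sigma_1)^k(1+\Sigma_2)\big]. \tag{18}$$

*Step 4: A moment bound.* Expectations are now under the unconditional law $P_A$, with the functions $\alpha$ and $w$ held fixed. Write $\alpha_s=\alpha(s+A(s))$ and $w_s=w(s+A(s))$. Every polynomial of degree at most $k$ is uniquely $s+c$ with $s\in\mathcal S$ and $c\in\mathbb F_q$. Therefore

$$\sum_s\mathbb E\,w_s\le\sum_s\mathbb E\,\alpha_s=\sum_fp(f)=1.$$

Let $\Pi$ be a possibly empty product of factors $w_s$ and $\alpha_s$ that involves at most $k$ distinct indices $s$. Then

$$\mathbb E[\Pi(1+\Sigma_1)]\le(k+2)\,\mathbb E\,\Pi.$$

Indeed, the constant 1 and each index present in $\Pi$ contribute at most $\mathbb E\,\Pi$. Every other $w_s$ is independent of $\Pi$, so these together contribute at most $\mathbb E\,\Pi$.

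Start from $\mathbb E(1+\Sigma_2)=2$ and apply this inequality $k$ times, term by term. The expectation in (18) is at most $2(k+2)^k$. By (13),

$$\Lambda\le k\log\big(8k^4(k+2)\big)\le k\log(16k^5),$$

which proves (12). ∎

### C. Completing the proof

Take Example 1 with $R'=L$. The first assertion is (9). For any link rate $R''$, Lemmas 1 and 2 show that (2) implies

$$\kappa\big[(1-D)L-1\big]\le\frac{\kappa r+\rho}{k}+5\log(2k)\le\frac{R''}{k}+5\log(2k). \tag{19}$$

Put $D=1-\epsilon$ and $R''=L/\epsilon$. As $q\to\infty$ with $k$ fixed, the resulting bound on $\kappa$ tends to $1/(k\epsilon^2)$. Choose $k>\epsilon^{-3}$ and then $q$ large enough. ∎

## Appendix B: Proofs of Theorems 2 and 4

We may assume $\kappa>0$. Consider a code in a sequence achieving $\kappa$, and let $D'$ be the larger of $D$ and its distortion. Then $D'\to D$ along the sequence. Write

$$\mathbf X=(X^m,S_1^m),\qquad \mathbf S_j=S_j^m,\qquad \mathbf A=A_1^n,\qquad \mathbf Y=(Y^n,A_2^n).$$

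We use block auxiliaries as described in Section II. The required Markov relations hold because the source is independent of the states and of the channel noise.

### A. Proof of Theorem 2

Put $H=H(S_1|S_2)$ and $C=C_1(R')$.

First take $V$ constant, with $U=(T,\mathbf Y)$ in (4) and $U=\mathbf X$ in (3). Then

$$mR_1(D',0)\le I(\mathbf X;T,\mathbf Y|\mathbf S_2)\overset{(a)}{\le}I(\mathbf X;\mathbf Y)+\log M\overset{(b)}{\le}nC_1(0)+\log M.$$

Here (a) uses the Markov chain $\mathbf S_2-\mathbf X-\mathbf Y$, and (b) uses $I(\mathbf X;\mathbf A)=0$. In the limit,

$$\kappa R_1(D,0)\le C+R'. \tag{20}$$

Next, take $V=(\mathbf S_1,T)$ and $U=\mathbf Y$ in (4). The link rate is $mH$, so

$$mR_1(D',H)\le I(X^m;\mathbf Y|T,\mathbf S_1,\mathbf S_2).$$

In (3), take $V=(T,\mathbf S_1,\mathbf S_2)$ and $U=X^m$. Then $I(V;\mathbf A)\le\log M$ and $I(U;\mathbf A|V)=0$. The mutual information above is therefore at most $nC_1(\frac1n\log M)$. In the limit,

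$$\kappa R_1(D,H)\le C. \tag{21}$$

Each inequality yields a separate design. By (20), the throughput $\kappa C/(C+R')$ satisfies (2) with $r=0$ and $\rho=R'$.

For the second design put $\theta=R'/(\kappa H+R')$. Concavity gives $C_1(\theta R')\ge\theta C$. By (21), the throughput $\theta\kappa$ then satisfies (2) with $r=H$ and $\rho=\theta R'$. Hence

$$\kappa\le\left(1+\min\left\{\frac{R'}C,\frac{\kappa H}{R'}\right\}\right)\kappa_1^{\rm sep}(D,R').$$

The minimum is at most the geometric mean, which proves (6).

For sharpness, take Example 1 with $\kappa=1$, $D=0$ and $R'=L$. Here $H=kL$. By Lemma 2, the factor in (6) is at most $1+\sqrt{k(k+1)L/(L-1)}$. This is less than $k+\frac32$ for large $q$. By (19),

$$\frac1{\kappa_1^{\rm sep}(0,L)}\ge\frac{L-1}{L/k+5\log(2k)},$$

and the right-hand side tends to $k$. ∎

### B. Proof of Theorem 4

Define the split of the link by

$$mr=H(T|\mathbf A,\mathbf S_2),\qquad n\rho=I(T;\mathbf A|\mathbf S_2).$$

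Then $mr+n\rho\le\log M$. Let $N$ attain the minimum in $\Gamma(D)$. Draw i.i.d. copies $N_i$, independent of everything else, and let $U=(U_1,\dots,U_m)$ with $U_i=\phi(X_i)-N_i$.

In (4), take $V=(T,\mathbf A)$ and use $U$ itself as the reconstruction. The distortion is at most $D$, and $I(V;\mathbf S_1|\mathbf S_2)=mr$. Thus

$$mR_1(D,r)\le H(U|T,\mathbf A,\mathbf S_2)-mH(N).$$

In (3), take $V=(T,\mathbf S_2)$ and the same $U$. Since $I(V;\mathbf A)=n\rho$,

$$nC_1(\rho)\ge H(U|T,\mathbf A,\mathbf S_2)-H(U|T,\mathbf Y,\mathbf S_2).$$

The output $\hat X^m$ of the joint code is a function of $(T,\mathbf Y,\mathbf S_2)$. Put $N_i'=\phi(X_i)-\hat X_i$, which is independent of $N_i$. Let $N'$ be independent of $N$ and have the average of the laws of the $N_i'$. Since $U_i-\hat X_i=N'_i-N_i$, concavity of entropy gives

$$H(U|T,\mathbf Y,\mathbf S_2)\le\sum_iH(N_i'-N_i)\le mH(N'-N).$$

Combining the last three inequalities,

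$$m\big[R_1(D,r)-H(N'-N)+H(N)\big]\le nC_1(\rho),$$

where $\mathbb E\,\delta(N')\le D'$. Pass to a subsequence along which $r$, $\rho$ and the law of $N'$ converge. Semicontinuity gives the first assertion.

If $D=0$ and $\delta$ vanishes only at zero, the definition of $\Gamma$ forces $N=N'=0$. Then $\Gamma(0)=0$, and the first assertion becomes (2). ∎

## Appendix C: Proof of Theorem 3

### A. Proof of Lemma 3

With probability tending to one, the types of $S^n$ and $A^n$ are both within $n^{-1/3}$ of $p$ in every coordinate. Some rearrangement of $A^n$ then differs from $S^n$ in $O(n^{2/3})$ positions.

A uniform permutation produces this rearrangement with probability equal to the reciprocal of the size of the type class of $A^n$. This is at least $2^{-n(H(p)+\eta_n)}$, where $\eta_n\to0$ uniformly over these types. A random list of $\lceil n2^{n(H(p)+\eta_n)}\rceil$ permutations thus misses it with probability at most $e^{-n}$. Averaging over lists proves the lemma. ∎

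### B. Generic channels

Let $Q_a$ be the unique capacity-achieving output distribution of $W(\cdot|\cdot,a)$, and let $c_a$ be its capacity. Every input $z$ used by a capacity-achieving distribution satisfies $\mathbb D(W(\cdot|z,a)\|Q_a)=c_a$ [20].

Almost every $W$ has the following properties.

- **(G1)** All its entries are positive.
- **(G2)** $W(\mathcal Y_0|z,a)\ne W(\mathcal Y_0|z',a)$ whenever $z\ne z'$ and $\mathcal Y_0$ is a nonempty proper subset of $\mathcal Y$.
- **(G3)** If $a\ne a'$ and $z_1\ne z_2$, then for all $z_1',z_2'$ the functions
$$y\mapsto\frac{W(y|z_1,a)}{W(y|z_2,a)}\qquad\text{and}\qquad y\mapsto\frac{W(y|z_1',a')}{W(y|z_2',a')}$$
are not proportional.
- **(G4)** $Q_a\ne Q_{a'}$ whenever $a\ne a'$.

For (G1)–(G3), each violation confines one row of $W$ to a null set once the other rows are fixed. By (G2), the rows in each state are distinct. Hence $c_a>0$, and a capacity-achieving distribution uses at least two inputs.

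For (G4), fix the rows of state $a'$, and hence $Q_{a'}$. If $Q_a=Q_{a'}$, two rows of state $a$ have the same divergence from $Q_{a'}$. The level sets of the strictly convex function $\mathbb D(\cdot\|Q_{a'})$ are null, so Fubini's theorem applies.

From now on assume (G1)–(G4), and put $\bar C=\sum_ap(a)c_a$.

**Lemma 5.** We have $C_1(\rho)\le\bar C$. Equality requires $\rho\ge H(A|Y)$, where $(A,Y)\sim p(a)Q_a(y)$.

*Proof.* By the chain rule, the objective in (3) equals

$$I(Z;Y|A)-I(V;Y|A)-I(Z;Y|A,V,U)-I(U;A|Y,V).$$

This is at most $\bar C$. Suppose that equality holds. Then the input achieves capacity in every state, and the last three terms vanish. In particular, $Y$ has law $Q_a$ given $(v,a)$. Since the rows are distinct, $Z$ is a function $z(u,v,a)$.

Suppose that some $v$ occurs with two states $a\ne a'$. The Markov chain $U-(Y,V)-A$ gives, for all $u$ and $y$,

$$\frac{p(u|v,a)\,W(y|z(u,v,a),a)}{Q_a(y)}=\frac{p(u|v,a')\,W(y|z(u,v,a'),a')}{Q_{a'}(y)}. \tag{22}$$

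The input given $(v,a)$ is not constant, because its output law is $Q_a$ while every row it uses has divergence $c_a>0$ from $Q_a$. Choose $u_1,u_2$ that have positive probability given $(v,a)$ and give different inputs. Dividing (22) for $u_1$ by (22) for $u_2$ contradicts (G3).

Thus $A$ is a function of $V$. Since $I(V;Y|A)=0$,

$$\rho\ge I(V;A)-I(V;Y)=H(A)-I(A;Y)=H(A|Y).\qquad ∎$$

### C. Choosing the distortion measure

Take the source $X=(S,X')$ of Example 2. Let $\mathcal K$ be the set of laws of $(X,\hat X)$, with the given source marginal, for which some $V$ and $\rho\geq0$ satisfy

$$V-S-X',\qquad I(V;S)+\rho\le H(A),\qquad I(X;\hat X|V)\le C_1(\rho). \tag{23}$$

Time sharing and the concavity of $C_1$ show that $\mathcal K$ is convex. The support lemma [20] bounds the alphabet of $V$, so $\mathcal K$ is also compact.

We claim that $P^*\notin\mathcal K$. Suppose otherwise, and rename $(S,X',\hat X)$ as $(A,Z,Y)$. Using $V-A-Z$,

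$$I(A,Z;Y|V)=\bar C+I(A;Y|V)+I(Z;V|A,Y).$$

By (23) and Lemma 5, we get $I(A;Y|V)=0$ and $\rho\ge H(A|Y)$. Therefore

$$I(A;Y)+I(A;V|Y)=I(A;V)\le H(A)-\rho\le I(A;Y),$$

so $I(A;V|Y)=0$ as well.

The two Markov chains $A-V-Y$ and $A-Y-V$ imply that $P_{A|V=v}=P_{A|Y=y}$ whenever $p(v,y)>0$. Thus the posterior $P_{A|Y}(\cdot|Y)$ is a function of $V$. It is consequently independent of $Z$ given $A$.

By (G4), this posterior is not constant. Any of its level sets $\mathcal Y_0$ is therefore a nonempty proper subset of $\mathcal Y$. By the independence just shown, $W(\mathcal Y_0|z,a)$ is the same for all inputs used by $p^*(\cdot|a)$. There are at least two such inputs, which contradicts (G2). The claim follows.

A hyperplane strictly separates $P^*$ from $\mathcal K$. After adding a constant, we obtain $d\ge0$ with

$$\mathbb E_Pd>D:=\mathbb E_{P^*}d\qquad\text{for all }P\in\mathcal K.$$

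If $\kappa=1$ satisfied (2) at $R'=H(A)$, formula (4) would give a member of $\mathcal K$ with distortion at most $D$. So it does not.

The set of $\kappa$ satisfying (2) is an interval starting at zero. If its supremum were at least one, then boundedness of $(r,\rho)$ and semicontinuity would put $\kappa=1$ in the set. Hence $\kappa_1^{\rm sep}(D,H(A))<1$. Together with (10), this proves the theorem. ∎

## Appendix D: Proof of Theorem 5

### A. The upper bound

Consider a Case 2 code in a sequence achieving $\kappa>0$. Define $\mathbf X$, $\mathbf S_2$ and $D'$ as in Appendix B.

In (4), take $V=(T,A_2^n)$ and $U=Y^n$. The variable $V$ is a randomized function of $\mathbf S_2$, and $I(V;\mathbf S_2|\mathbf X)\le\log M$. The law of $Y^n$ given $(\mathbf X,\mathbf S_2,A_2^n)$ depends on $\mathbf S_2$ only through $T$. These auxiliaries are therefore admissible, and

$$mR_2\Big(D',\frac{\log M}m\Big)\le I(\mathbf X;Y^n|A_2^n,\mathbf S_2)=I(\mathbf X;Y^n,A_2^n|\mathbf S_2).$$

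Now fix a value of $\mathbf S_2$. The helper becomes a function of $A_2^n$ alone. The helper, the encoder and $n$ channel uses then implement a discrete channel from $\mathbf X$ to $(Y^n,A_2^n)$, using $\log M$ bits on the link. By coding over repeated uses of this channel, its mutual information is at most $nC_2(\frac1n\log M)$.

Averaging over $\mathbf S_2$ and passing to the limit gives

$$\kappa R_2(D,R'/\kappa)\le C_2(R').$$

Since $C_2(R'/2)\ge C_2(R')/2$, the throughput $\kappa/2$ satisfies (2) with $r=R'/\kappa$ and $\rho=R'/2$. This proves the upper bound.

### B. Proof of Lemma 4

Choose the balanced labelings independently and uniformly, and fix $\mathcal G$. If $|b\cap\mathcal G|\ge t$, then $\lambda_b$ is constant on $b\cap\mathcal G$ with probability at most $2^{-(t-1)}=q^{-k}/2$.

There are $q^k$ curves. The probability that this happens for at least $q^2+1$ of them is at most

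$$\binom{q^k}{q^2+1}\big(q^{-k}/2\big)^{q^2+1}\le2^{-q^2-1}.$$

A union bound over the $2^{q^2}$ sets $\mathcal G$ proves the lemma. ∎

### C. Sharpness

We use Example 3.

*The channel.* Consider (5) and fix $v$. The input has some law $\mu$ and is independent of $A_2$ given $v$. Call a point $z$ *light* if $\mu(z)\le L^{-2}$. At most $L^2$ points are not light. Let $\omega(b)$ be the $\mu$-mass of the light points on the curve $b$.

The input is either not light, light and off the curve, or light and on the curve. Revealing which of these occurs gives

$$H(Y|A_2,V=v)\le\log3+2\log L+\ell\,\mathbb E[\omega(A_2)|v].$$

Suppose that $\omega(b)\ge1/L$. Then $k$ independent draws from $\mu$ are distinct light points of $b$ with probability at least $(1/L-k/L^2)^k\ge(2L)^{-k}$. Any $k$ distinct points lie on a uniform curve with probability at most $q^{-k}$. Hence the event $\{\omega(A_2)\ge1/L\}$ has probability at most $\tau=(2L/q)^k$ under the unconditional law of $A_2$.

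Apply (1) with $\psi=1+\tau^{-1}\mathbf 1\{\omega\ge1/L\}$. This gives

$$\mathbb E[\omega(A_2)|v]\le\frac1L+\frac{\mathbb D(P_{A_2|v}\|P_{A_2})+1}{k(L-\log(2L))}.$$

Averaging over $v$,

$$C_2(\rho)\le\frac{\ell(\rho+1)}{k(L-\log(2L))}+2\log L+3. \tag{24}$$

*The source.* Let $(V,U)$ attain $R=R_2(0,r)$. Since $H(X|V,S_2)=L$,

$$R=L-H(X|U,V,S_2).$$

Put $\mathcal G_{uv}=\{x:p(u|x,v)>0\}$. Given $(U,V,S_2)=(u,v,b)$, the support of $X$ is exactly $b\cap\mathcal G_{uv}$. Zero distortion requires all these points to lie on the reconstructed curve and to carry the reconstructed label. There are at most $q2^{-\ell}$ such points, so

$$R\ge\ell. \tag{25}$$

Call $(u,v,b)$ *large* if $|b\cap\mathcal G_{uv}|\ge t$, and let $\theta$ be the probability that $(U,V,S_2)$ is not large. Then $H(X|U,V,S_2)\le\theta\log t+(1-\theta)L$, so

$$R\ge\theta(L-\log t). \tag{26}$$

Distinct curves share fewer than $k$ points. For a large triple, the reconstructed curve is therefore $b$ itself, and $\lambda_b$ is constant on $b\cap\mathcal G_{uv}$. By Lemma 4, each pair $(u,v)$ forms a large triple with at most $q^2$ curves. Hence

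$$H(S_2|X,V)=H(S_2|X,V,U)\le H(S_2|U,V)\le1+2L+\theta kL.$$

Since $H(S_2|X)=(k-1)L$, the link constraint gives

$$r\ge(k-3)L-1-\theta kL. \tag{27}$$

*The comparison.* Keep $k$ fixed and let $L\to\infty$. Suppose that $\kappa\ge\frac12$ satisfies (2) with $D=0$ and $R'=kL$. As $\rho\le kL$ and $\log L=o(\ell)$, (24) gives

$$\kappa R\le\ell\Big(\frac{\rho}{kL}+o(1)\Big).$$

By (25), this implies $\rho\ge(\kappa-o(1))kL$ and $\kappa\le1+o(1)$. It also implies $R=O(\ell)=o(L)$. Then (26) gives $\theta=o(1)$, and (27) gives $r\ge(k-3-o(1))L$.

Substituting into $\kappa r+\rho\le kL$ yields $\kappa(2k-3)\le k+o(1)$. Therefore

$$\kappa_2^{\rm sep}(0,kL)\le\frac{k}{2k-3}+o(1).$$

By (11), $\kappa_2^*(0,kL)\geq 1$. Taking $k$ and then $L$ large brings the ratio arbitrarily close to two. ∎
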